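\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[Asymptotically optimal Gabor windows]
{Asymptotically Optimal Gabor Windows for Every Pauli Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
On an abelian group of order $N$, the smallest ambiguity coefficient of a
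unit window is at most $(N+1)^{-1/2}$, with equality only for SIC fiducials.
For $n$ qubits equality is impossible unless $n\in\{1,3\}$. We prove that the
bound is nevertheless asymptotically sharp on every group $\Z_d^n$, uniformly
as $N=d^n\to\infty$. For qubits we construct a state all of whose Pauli
expectation values are odd multiples of a single number $(1-o(1))2^{-n/2}$.
This raises the known limiting projector-Gram floor from $1/2$ to the optimal
value $1$. The windows have Gaussian-integer coordinates, are computed
deterministically in time polynomial in $N$, and are full spark in the cyclic
case. They give $N^2$-outcome measurements whose lifted stability and
tomographic error are asymptotically those of a SIC. It also follows that
every finite abelian group has a window with margin at least $cN^{-1/2}$,
where $c>0$ is absolute.
\end{abstract}

\maketitle

\section{Introduction}

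Let $G$ be a finite abelian group of order $N\ge2$, with character group
$\widehat G$. Translations and modulations act on $\C^G$ by
\[
 (T_kf)(x)=f(x-k),\qquad (M_\chi f)(x)=\chi(x)f(x),
 \qquad k\in G,\ \chi\in\widehat G,
\]
and a window $g\ne0$ generates the Gabor system
$\mathcal G(g)=(M_\chi T_kg)_{k,\chi}$. For $G=\Z_d^n$ the operators
$M_\chi T_k$ are, up to phases, the Pauli operators on $n$ qudits of
dimension $d$. The case $n=1$ is cyclic Gabor analysis, and $d=2$ is the case
of qubits. Put
\[
 A_{f,h}(k,\chi)=\sum_{x\in G}\overline{f(x)}\,\chi(x)\,h(x-k),\qquad
 A_g=A_{g,g},\qquad
 \alpha(g)=\min_{k,\chi}\frac{|A_g(k,\chi)|}{\norm g_2^2}.
\]
If the \emph{margin} $\alpha(g)$ is positive, then $\mathcal G(g)$ does phase
retrieval \cite{BF}. More precisely, $\lambda(g)=N\alpha(g)^2$ is the least
eigenvalue of the Gram matrix of the $N^2$ projectors onto the vectors of
$\mathcal G(g)$. Moyal's identity $\sum|A_g|^2=N\norm g_2^4$ gives
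\begin{equation}
 \alpha(g)\le\frac1{\sqrt{N+1}}.
 \label{eq:moyal}
\end{equation}
Equality means that $\mathcal G(g)$ is equiangular, that is, $g$ is a SIC
fiducial.

How close can one come to \eqref{eq:moyal}? For cyclic groups, Li \cite{Li}
gave explicit windows with $\alpha\gtrsim N^{-3/2}$ that are also \emph{full
spark}, meaning that any $N$ vectors of $\mathcal G(g)$ are independent.
Cyclic SIC fiducials are the subject of Zauner's conjecture. According to
\cite[Section~1]{Var}, a recent sequel to \cite{RW} by Radchenko and Wheeler
proves their existence in every dimension, completing the Stark-unit program
of \cite{AFK}. This does not settle the question for many qudits, since the
$n$th tensor power of a SIC fiducial has $\lambda=(d/(d+1))^n$. For qubits the
exact statement is in fact false: Godsil and Roy \cite{GR} proved that
equality in \eqref{eq:moyal} on $\Z_2^n$ forces $n\in\{1,3\}$. Zhu and Wang
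\cite{ZW} obtained $\lambda\to1$ on $\Z_p^n$ for primes $p\ge5$ by repairing a
cubic phase. Their qubit family has $\lambda\to1/2$
\cite[Theorem~8]{ZW}, and we know of no better bound there.

We show that the obstruction disappears in the limit, for qubits and for all
other qudit systems.

\begin{theorem}[Asymptotically optimal windows]
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Given
$d\ge2$ and $n\ge1$, a deterministic algorithm computes, in time polynomial
in $N=d^n$, a window $g\colon\Z_d^n\to\Z[i]$ with $\alpha(g)>0$ and
\[
 \alpha(g)\ge\frac{1-\eps_{d,n}}{\sqrt N},\qquad
 \eps_{d,n}=C\min\Bigl\{\frac{\log(2n)}{\sqrt n},\,e^{-c\sqrt{\log d}}\Bigr\}.
\]
Moreover:
\begin{enumerate}
\item if $d=2$ and $n$ is large, all the numbers $|A_g(k,\chi)|/\norm g_2^2$
are odd multiples of one number, which is at least
$(1-\eps_{2,n})2^{-n/2}$;
\item if $n=1$, then $\mathcal G(g)$ is full spark.
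\end{enumerate}
In particular, $\max_g\lambda(g)\to1$ on $\Z_d^n$, uniformly as
$d^n\to\infty$.
\end{theorem}

\begin{remark}[Range of the new result]
For $n=o(d)$, the limit also follows from the existence of cyclic SICs. In
that range our contribution is an elementary polynomial-time construction.
For prime $d\ge5$ the limit is due to Zhu and Wang. The remaining cases,
which include $d=2$, $d=3$ and every fixed composite $d$, appear to be new.
No SIC existence theorem is used below. Part~(2) cannot be extended to
$n\ge2$, because noncyclic groups have no full-spark windows \cite{Mal18}.
\end{remark}

The main construction is the one for qubits. The window is a sum of
$O(n/\log n)$ stabilizer vectors whose cross-ambiguity functions have
constant modulus on their supports. Almost all pairs of summands are arranged
so that their supports nearly tile phase space. For this we attach the
disjoint pairs with a given sum to the lines through the origin of a finite
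plane. We take that device from the construction of asymptotically perfect
covering codes in \cite[Section~4]{Cov}, where earlier uses are credited.
An approximate tiling, however, says nothing about the \emph{smallest}
coefficient. The new point is that the construction can be made exact modulo
two. Each tiling pair contributes $\pm1$ in a suitable unit, every point of
phase space meets an odd number of these pairs, and all other terms are made
even. Cancellation to zero is then impossible.

Two further constructions cover the other groups. For prime powers $d>2$ we
place chirps over a relative difference set. For cyclic groups we prove a
transfer theorem that turns a nearly perfect difference basis into a nearly
optimal window. Both repair the deficient part of phase space with a spike,
in the spirit of \cite{Li,ZW}. Windows supported on exact difference sets were
studied in \cite{BP}, and asymptotically optimal cyclic difference bases are
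due to \cite{Diff}. On the projector-Gram scale, the explicit full-spark bound
in all cyclic dimensions improves from $\lambda\gtrsim N^{-2}$ \cite{Li} to
$\lambda\to1$.

Section~\ref{sec:tools} collects the facts used about chirps, signs and the
measurement spectrum. Section~\ref{sec:constructions} gives the three
constructions and proves Theorem~\ref{thm:main}.
Section~\ref{sec:consequences} treats general abelian groups, lifted
stability and tomography. All implied constants are absolute, and $e_a$ is
the indicator of the point $a$.

\section{Chirps, signs and the spectral interface}
\label{sec:tools}

For a unit window $g$, let $\Pi_{k,\chi}$ be the projector onto
$M_\chi T_kg$, and let $\mathcal Q_g(X)(k,\chi)=\tr(X\Pi_{k,\chi})$. The
following facts are standard; compare \cite[Section~2]{Li}.

\begin{proposition}[Spectral interface]
\label{prop:interface}
\leavevmode
\begin{enumerate}
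\item The singular values of $\mathcal Q_g$, with respect to the
Hilbert--Schmidt norm, are the numbers $\sqrt N\,|A_g(k,\chi)|$.
\item On $G_1\times G_2$ one has
$\alpha(g_1\otimes g_2)=\alpha(g_1)\alpha(g_2)$.
\item If $\norm{g-b}_2\le\eta\norm b_2$ with $\eta<1$, then
$\alpha(g)\ge\alpha(b)-5\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The operators $N^{-1/2}M_\chi T_k$ form an orthonormal basis. By the
commutation relations, $\mathcal Q_g(M_\chi T_k)$ is $A_g(k,\chi)$ times a
character of $G\times\widehat G$, and these characters are distinct. This
proves (1). Part (2) holds because ambiguity functions multiply. For (3), take
$\norm b_2=1$. Then $|A_g-A_b|\le3\eta$ and $\norm g_2^{-2}\ge1-2\eta$.
\end{proof}

A \emph{chirp} on a finite abelian group $L$ is a unimodular function with
$\phi(x+y)=\phi(x)\phi(y)B_\phi(x,y)$, where $B_\phi$ is a bicharacter. It is
\emph{nondegenerate} if $B_\phi(\cdot,y)$ is nontrivial for all $y\ne0$. Two
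chirps $\phi,\psi$ are \emph{transversal} if $\overline\phi\psi$ is
nondegenerate. Chirps on subgroups are extended by zero.

\begin{lemma}[Ambiguity of chirps]
\label{lem:chirp}
Let $\phi,\psi$ be chirps on subgroups $L,L'$ of $G$.
\begin{enumerate}
\item If $\phi$ is nondegenerate, then $|\sum_x\phi(x)\chi(x)|^2=|L|$ for
every character $\chi$.
\item If their restrictions to $L\cap L'$ are transversal, then
\[
 |A_{\phi,\psi}(k,\chi)|^2=|L\cap L'|\,\one_{L+L'}(k).
\]
\item $A_\phi(k,\chi)=|L|\phi(-k)$ if $k\in L$ and
$\chi|_L=B_\phi(\cdot,k)$. Otherwise $A_\phi(k,\chi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The square in (1) equals $\sum_y\phi(y)\chi(y)\sum_xB_\phi(x,y)=|L|$. In (2)
the sum runs over $L\cap(L'+k)$. This set is empty if $k\notin L+L'$, and is
otherwise a coset $x_0+(L\cap L')$. The summand at $x_0+y$ is
$\overline{\phi(y)}\psi(y)$ times a character of $y$ and a unimodular
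constant, so (1) applies. Part (3) follows from
$\phi(x-k)=\phi(x)\phi(-k)\overline{B_\phi(x,k)}$.
\end{proof}

The next family is the one behind mutually unbiased bases and Kerdock codes
\cite{CCKS}.

\begin{lemma}[Transversal families]
\label{lem:family}
Let $d$ be a power of a prime $p$. The group $\Z_d^r$ carries pairwise
transversal chirps $\phi_\gamma$, $\gamma\in\F_{p^r}$, with $\phi_0=1$. For
$d=2$, under an identification $\Z_2^r=\F_{2^r}$, they take values in
$\{\pm1,\pm i\}$ and have bicharacters $(-1)^{\tr(\gamma xy)}$.
\end{lemma}

\begin{proof}
Fix a basis of $\F_{p^r}$ over $\F_p$. Let $\Sigma_\gamma$ be the matrix of
the form $\tr(\gamma xy)$, with entries lifted to $\{0,\dots,p-1\}$. The
function $\phi_\gamma(x)=\exp(\pi i(d+1)x^{\mathsf T}\Sigma_\gamma x/d)$ is
$d$-periodic and has bicharacter $\exp(2\pi ix^{\mathsf T}\Sigma_\gamma y/d)$.
For $\gamma\ne\gamma'$, the matrix $\Sigma_\gamma-\Sigma_{\gamma'}$ is
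invertible modulo $p$, hence modulo $d$.
\end{proof}

The last tool is an instance of Spencer's hyperbolic-cosine method \cite{Spe}.

\begin{lemma}[Choice of signs]
\label{lem:signs}
Consider at most $N^2$ forms $Z=\sum_{x\in\Z_N}c_x\sigma_x\sigma_{x-k}$, each
with its own $k\ne0$ and its own complex coefficients. One can find in
polynomial time signs $\sigma_x=\pm1$ such that every form satisfies
$|Z|^2\le40\log N\sum_x|c_x|^2$.
\end{lemma}

\begin{proof}
Order $\Z_N$ as $0,\dots,N-1$ and attach each term to the later of its two
indices. Let $b_y$ be the sum of the moduli of the at most two coefficients
attached to $y$. Scale each nonzero form so that $\sum b_y^2=1$; then
$\sum|c_x|^2\ge1/2$. Let $Y$ range over the real and imaginary parts of the
forms, and let $Y_y$ be the part attached to indices at most $y$. Then
$Y_y=Y_{y-1}+\sigma_y\theta$, where $|\theta|\le b_y$ and $\theta$ depends
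only on earlier signs. Put $\tau^2=2\log(8N^2)$ and
\[
 \mathcal P_y=\sum_Y\cosh(\tau Y_y)\exp\Bigl(\frac{\tau^2}2\sum_{x>y}b_x^2\Bigr).
\]
Since $\cosh t\le e^{t^2/2}$, the mean of $\mathcal P_y$ over
$\sigma_y=\pm1$ is at most $\mathcal P_{y-1}$. Choose the better sign at each
step, allowing an additive error of $1$ in the comparison. The potential starts
at no more than $2N^2e^{\tau^2/2}$ and so ends at no more than
$4N^2e^{\tau^2/2}=e^{\tau^2}/2$. Hence $|Y|\le\tau$ for all $Y$, and
$|Z|^2\le2\tau^2\le20\log N$.
\end{proof}

\section{Quantitative constructions}
\label{sec:constructions}

\subsection{An odd-multiple window for qubits}

Let $q\ge256$ be a power of $16$, put $E=\F_{q^2}$, and let
$\Xi=\{\xi\in E:\xi^{q+1}=1\}$. Since $\gcd(q+1,q-1)=1$, the sets
$L_\xi=\xi\F_q$ with $\xi\in\Xi$ are the $q+1$ lines through the origin of the
plane $E$.

\begin{lemma}[Windows on a plane]
\label{lem:plane}
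There is a family of windows $E\to\Z[i]$, each of squared norm $q^2$,
consisting of two \emph{line windows} $\psi_{\xi,1},\psi_{\xi,2}$ for each
$\xi\in\Xi$ and at least $8q+2$ chirps on $E$, such that
\[
 |A_{\psi_{\xi,1},\psi_{\xi,2}}(k,\chi)|^2=q^3\,\one_{L_\xi}(k),
\]
while $|A_{f,h}|^2\equiv q^2$ for every other pair $\{f,h\}$ of distinct
members. For each member $f$, the function $|A_f|$ takes only the values $0$
and $q^2$.
\end{lemma}

\begin{proof}
Here $\tr$ is the absolute trace of $\F_q$. Fix distinct
$\beta_1,\beta_2\in\F_q^\times$. Using the chirps of Lemma~\ref{lem:family} on
$\F_q$, set $\psi_{\xi,\nu}(\xi t)=\sqrt q\,\phi_{\beta_\nu}(t)$ for
$t\in\F_q$, and $\psi_{\xi,\nu}=0$ off $L_\xi$. On $E$ take the chirps
$\phi_\gamma$ with
\begin{equation}
 \tr(\gamma^{q+1}/\beta_1^2)=\tr(\gamma^{q+1}/\beta_2^2)=0.
 \label{eq:trace}
\end{equation}
The norm map $E^\times\to\F_q^\times$ is $(q+1)$-to-one, so there are at least
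$(q/4-1)(q+1)\ge8q+2$ such $\gamma$.

All the assertions follow from Lemma~\ref{lem:chirp} once we know that
$\phi_\gamma|_{L_\xi}$ is transversal to $q^{-1/2}\psi_{\xi,\nu}$. Put
$z=\gamma\xi^2$. The chirp $t\mapsto\phi_\gamma(\xi t)$ has bicharacter
$(-1)^{\tr((z+z^q)tt')}$, so we need $z+z^q\ne\beta_\nu$. If equality held,
$z$ would be a root of $X^2+\beta_\nu X+\gamma^{q+1}$. This polynomial splits
over $\F_q$ by \eqref{eq:trace}. Then $z\in\F_q$ and $z+z^q=0\ne\beta_\nu$, a
contradiction.
\end{proof}

\begin{lemma}[Labels]
\label{lem:labels}
Let $H$ be an elementary abelian $2$-group of order $4q$ or $8q$. There is
$S\subset H$ with $|S|\le\sqrt{2q|H|}+O(\sqrt{q\log q})$ that contains, for
every $s\ne0$, at least $q+1$ of the disjoint pairs $\{x,x+s\}$.
\end{lemma}

\begin{proof}
Put $h=4\sqrt{q\log q}$ and define $\rho\in(0,1)$ by $\rho^2|H|/2=q+1+h$.
Select the points of $H$ independently with probability $\rho$. For each
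$s\ne0$, the number of selected pairs is binomial with mean $q+1+h$. By
Hoeffding's inequality it is below $q+1$ with probability at most
$\exp(-2h^2/(8q))=q^{-4}$. The event $|S|>\rho|H|+h$ obeys the same bound.
There are at most $8q$ bad events, so some $S$ avoids them all.
\end{proof}

\begin{theorem}[Odd-multiple qubit window]
\label{thm:qubit}
For all large $n$ there are $g\colon\Z_2^n\to\Z[i]$ and $U>0$ such that every
$|A_g(k,\chi)|$ is an odd multiple of $U$ and
\[
 \frac U{\norm g_2^2}\ge\Bigl(1-O\Bigl(\frac{\log n}{\sqrt n}\Bigr)\Bigr)2^{-n/2}.
\]
\end{theorem}

\begin{proof}
Let $q$ be the largest power of $16$ with $33q\log_2q\le n$, so that
$q\asymp n/\log n$. Choose $|H|\in\{4q,8q\}$ so that $2^n/|H|$ is an odd power
of $2$. Take $S$ from Lemma~\ref{lem:labels}; exhaustive search finds it among
at most $2^{8q}\le2^n$ sets.

\emph{Marked pairs.} The set of labels is $I=S\sqcup\{*,**\}$, of size
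$v\le8q+2$. A label $j\in S$ has position $a_j=j$ and weight $w_j=1$. The two
extra labels have position $0$ and weight $q^{1/4}$. For each $s\ne0$ choose
$q+1$ pairs in $S$ with sum $s$, and index them as $P_{s,\xi}$, $\xi\in\Xi$.
These pairs and $P_0=\{*,**\}$ are called \emph{marked}. All other two-element
subsets of $I$ are unmarked. Number the labels by $\Z_v$, and give each
unmarked pair the sum of its two numbers as a \emph{color}. Pairs of the same
color are disjoint.

\emph{The window.} Write
\[
 \Z_2^n=H\times K,\qquad K=E^{H\setminus\{0\}}\times E^{\Z_v}\times\F_{2^b}.
\]
The factors before the last use at most $\log_2(8q)+2(16q+1)\log_2q$ bits, so
$2^b\ge q^2\ge v$. Give every label a window in each factor of $K$, as follows.
\begin{itemize}
\item In the plane indexed by $s\in H\setminus\{0\}$, the two members of
$P_{s,\xi}$ receive $\psi_{\xi,1}$ and $\psi_{\xi,2}$. The remaining labels
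receive distinct chirps from Lemma~\ref{lem:plane}.
\item In the plane indexed by $t\in\Z_v$, the labels receive chirps from
Lemma~\ref{lem:family}. Two labels receive the same chirp exactly when they
form an unmarked pair of color $t$.
\item In $\F_{2^b}$, the labels receive distinct chirps from
Lemma~\ref{lem:family}.
\end{itemize}
Let $f_j$ be the tensor product of $w_je_{a_j}$ with all the windows given to
$j$, and set $g=\sum_{j\in I}f_j$. Each $f_j$ takes values in $\Z[i]$, and
$\norm{f_j}_2^2=w_j^2|K|$. Put $U=\sqrt{2q|K|}$. By the choice of $|H|$, this
is an integral power of $2$.

\emph{The individual terms.} Fix $(k,\chi)$. Let $k_H$ be the component of $k$
in $H$, and let $k_s$ be its component in the plane indexed by $s$. The number
$z=A_{f_j,f_{j'}}(k,\chi)$ is a Gaussian integer. Multiplying over the factors
and using Lemmas~\ref{lem:chirp} and~\ref{lem:plane}, we find
\begin{equation}
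 |z|^2=
 \begin{cases}
 q|K|\,\one_{k_H=s}\,\one_{L_\xi}(k_s),&\{j,j'\}=P_{s,\xi},\\
 q|K|\,\one_{k_H=0},&\{j,j'\}=P_0,\\
 0\ \text{ or }\ w_j^2w_{j'}^2q^2|K|,&\{j,j'\}\text{ unmarked},\\
 0\ \text{ or }\ w_j^4|K|^2,&j=j'.
 \end{cases}
 \label{eq:terms}
\end{equation}
Indeed, for $j\ne j'$ each factor of $K$ contributes its order to $|z|^2$,
with two exceptions. The plane $s$ contributes $q^3\one_{L_\xi}(k_s)$ for the
pair $P_{s,\xi}$, and the plane $t$ contributes $0$ or $q^4$ for an unmarked
pair of color $t$.

A Gaussian integer with $|z|^2=2^a$ is a unit times $(1+i)^a$. In the last two
cases of \eqref{eq:terms}, a nonzero $|z|^2$ is a power of $2$ that is at least
$8q|K|=(2U)^2$. Hence $z\in2U\Z[i]$. In the first two cases a nonzero $z$ has
$|z|^2=U^2/2$, so
\[
 z=\tfrac12U(\pm1\pm i).
\]

\emph{Parity.} On a group of exponent two,
$A_{h,f}(k,\chi)=\chi(k)\overline{A_{f,h}(k,\chi)}$. Put $\iota=1$ if
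$\chi(k)=1$ and $\iota=i$ if $\chi(k)=-1$. Then $A_g(k,\chi)/\iota$ is real,
and a marked pair with $z\ne0$ contributes $z+\chi(k)\overline z=\pm\iota U$.
We count the marked pairs with $z\ne0$. If $k_H=0$, the only one is $P_0$. If
$k_H=s\ne0$, there is one for each line through $k_s$, hence one if $k_s\ne0$
and $q+1$ if $k_s=0$. The count is always odd, and all other terms lie in
$2U\Z[i]$. Therefore $A_g(k,\chi)/(\iota U)$ is an odd integer.

\emph{The norm.} The $f_j$ are mutually orthogonal, except among the at most
three labels at position $0$. By \eqref{eq:terms}, those cross terms total at
most $6q^{5/4}|K|^{1/2}\le|K|$. Thus
$\norm g_2^2\le|K|(|S|+2\sqrt q+1)$, and
\[
 2^{n/2}\frac U{\norm g_2^2}\ge\frac{\sqrt{2q|H|}}{|S|+2\sqrt q+1}
 \ge1-O\Bigl(\sqrt{\frac{\log q}q}\Bigr).
\]
Since $q\asymp n/\log n$, the theorem follows.
\end{proof}

\subsection{Prime powers larger than two}

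Here a relative difference set tiles all translations outside one subgroup.
That subgroup is repaired by a spike and a constant, with the half-mesh phase
shift used in \cite[Theorem~3.1]{Li}.

\begin{theorem}[Many qudits]
\label{thm:qudit}
Let $d>2$ be a power of a prime $p$, and let $n\ge8$. The window
\eqref{eq:qudit} on $G=\Z_d^n$ satisfies
$\sqrt N\alpha(g)\ge1-2d\,2^{-n/16}$.
\end{theorem}

\begin{proof}
Put $m=\lfloor n/4\rfloor$ and $q=p^m$. Let $H$ be $\F_q^2$ with the
commutative group law
\[
 (x,y)+(x',y')=(x+x',\,y+y'+xx').
\]
For odd $p$ it has exponent $p$, so $H\simeq\Z_p^{2m}$. For $p=2$ we have
$2(x,y)=(0,x^2)$, so $H\simeq\Z_4^m$. Let $H_0=\{0\}\times\F_q$. The equation
$(x,0)-(x',0)=(a,b)$ is equivalent to $x=x'+a$ and $b+ax'=0$. Thus it has
exactly one solution if $(a,b)\notin H_0$, and none if
$(a,b)\in H_0\setminus\{0\}$. For a nontrivial character $\chi$ of $H$ this
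gives
\begin{equation}
 \Bigl|\sum_x\chi(x,0)\Bigr|^2=q-\sum_{h\in H_0}\chi(h)\le q.
 \label{eq:rds}
\end{equation}

Reducing $2m$ coordinates modulo $p$, or $m$ coordinates modulo $4$, gives a
surjection $\pi\colon G\to H$. Its kernel is
$K\simeq\Z_{d'}^{m'}\times\Z_d^{n-m'}$ with $d'\mid d$ and $m\le m'\le n/2$.
Tensoring two families from Lemma~\ref{lem:family} (one suffices if $d'=1$), we
obtain pairwise transversal chirps $\phi_x$ on $K$, indexed by $x\in\F_q$,
with $\phi_0=1$. Put $\kappa=|K|^{1/2}\ge d^2$ and $G_0=\pi^{-1}(H_0)$, so that
$N=q^2\kappa^2$ and $|G_0|=q\kappa^2$. Choose $r_x\in\pi^{-1}(x,0)$, and let
\[
 t=2q^{1/4}\kappa,\qquad u=\tfrac14dq^{-1/4},\qquad \zeta=ie^{-\pi i/(2d)}.
\]
With $g_0=te_0$ and $g_x=T_{r_x}\phi_x$ for $x\ne0$, define
\begin{equation}
 g=\sum_{x\in\F_q}g_x+u\zeta\one_{G_0}.
 \label{eq:qudit}
\end{equation}

Suppose first that $k\notin G_0$, say $\pi(k)=(a,b)$. Exactly one
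$A_{g_x,g_{x'}}(k,\chi)$ is nonzero. Its modulus is $\kappa$, or $t\ge\kappa$
if $xx'=0$. The last summand in \eqref{eq:qudit} interacts only with $g_a$ and
$g_{-a}$, giving two terms of modulus $u\kappa$ by Lemma~\ref{lem:chirp}(1).
Hence $|A_g(k,\chi)|\ge(1-2u)\kappa$.

For $k\in G_0$ we have
\[
 A_g(k,\chi)=t^2\one_{k=0}+tu\bigl(\zeta+\overline\zeta\chi(k)\bigr)
 +u^2q\kappa^2\one_{\chi|_{G_0}=1}+\sum_{x\ne0}\chi(r_x)A_{\phi_x}(k,\chi).
\]
Since $\chi(k)^d=1$ and $\zeta^2=-e^{-\pi i/d}$, we have
$|\zeta+\overline\zeta\chi(k)|\ge2\sin(\pi/(2d))\ge2/d$. As $tu=d\kappa/2$, the
second term has modulus in $[\kappa,d\kappa]$.

Let $k\ne0$. If $k\in K$, the characters $B_{\phi_x}(\cdot,k)$, $x\ne0$, are
distinct and nontrivial. If $k\notin K$, the last sum vanishes. In both cases
at most one of the terms after the second is nonzero. Such a term has modulus
at least $\kappa^2\ge(d+1)\kappa$, because $u^2q\ge1$. Hence
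$|A_g(k,\chi)|\ge\kappa$.

Let $k=0$ and $\chi\ne1$. The second and third terms are nonnegative, and by
\eqref{eq:rds} the last sum has modulus at most $(\sqrt q+1)\kappa^2$. Since
$t^2=4\sqrt q\,\kappa^2$, again $|A_g(0,\chi)|\ge\kappa$.

Finally, the same formula gives
$\norm g_2^2\le q\kappa^2(1+4q^{-1/2}+u^2)\le q\kappa^2(1+9u^2)$. Therefore
\[
 \sqrt N\alpha(g)\ge\frac{\max\{1-2u,0\}}{1+9u^2}\ge1-5u\ge1-2d\,2^{-n/16}.
 \qedhere
\]
\end{proof}

\subsection{Cyclic windows from difference bases}

A set $S\subset\Z_N$ is a \emph{difference basis} if $S-S=\Z_N$. If $k$ has a
unique representation as a difference, then $|A_{\one_S}(k,\chi)|=1$ for every
$\chi$. The difficulty lies in the other translations, since repairing one of
them creates new cross terms at the rest. A fixed-point argument controls this
feedback.

\begin{theorem}[Transfer from difference bases]
\label{thm:transfer}
Let $S$ be a difference basis of $\Z_N$, and put $\delta=1-N/|S|^2$. One can
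compute in polynomial time a window with
\[
 \sqrt N\alpha(g)\ge1-O\bigl(\delta^{1/12}(\log N)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Set
\[
 a=|S|,\qquad L=40\lceil\log N\rceil,\qquad
 \Lambda=\lfloor(40\delta)^{-1/4}\rfloor,\qquad
 \eps=(48L/\Lambda)^{1/3}.
\]
We may assume $\Lambda\ge1$ and $\eps\le1/2$, as otherwise the claim is
trivial. For real functions write $f^-(x)=f(-x)$ and $f\star h=f*h^-$. Put
$\mu=\one_S/a$ and $\nu=\mu\star\mu-a^{-2}$. Then $\nu\ge0$ and
$\norm\nu_1=\delta$. From $\delta\ge\nu(0)\ge1/(2a)$ we get
$a\ge\Lambda\ge48/\eps$.

\emph{Step 1: three properties of $S$.} For $\chi\ne1$ and $k\ne0$,
\begin{equation}
 \Bigl|\sum_x\mu(x)\chi(x)\Bigr|\le\sqrt\delta,\qquad
 \nu(k)\le\frac{\sqrt{2\delta}}a.
 \label{eq:basic}
\end{equation}
The first bound holds because the square of the left side is a Fourier
coefficient of $\nu$. For the second, let $r=a^2\mu\star\mu$ count
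representations. All $x,y\in S\cap(S+k)$ have $r(x-y)\ge2$. Hence
$r(k)^2\le\sum_{r\ge2}r\le2\sum(r-1)=2\delta a^2$.

We may also translate $S$ so that $S\cap(-S)=\emptyset$. It suffices to find an
element of $2\Z_N$ outside $S+S$. Note that $a^2+a<3N/2$. If $N$ is odd, then
$|S+S|\le(a^2+a)/2<N$. If $N$ is even, at most $a^2-N/2$ ordered pairs have even
difference. So $S+S$ has at most $(a^2-N/2+a)/2<N/2$ even elements.

\emph{Step 2: a majorant.} For $X\ge0$ put $V=X+\Lambda\,\mu\star X$. Let
$\Psi(X)$ be the function
\[
 \Lambda\,(\nu+\Lambda\,\nu*X+V\star V),
\]
rounded up pointwise to a multiple of $N^{-3}$. If
$\norm X_1\le3\Lambda\delta$, then
$\norm V_1\le6\Lambda^2\delta\le\Lambda^{-2}$ and
\[
 \norm{\Psi(X)}_1\le\Lambda\delta+3\Lambda^3\delta^2+36\Lambda^5\delta^2+N^{-2}
 \le3\Lambda\delta.
\]
The map $\Psi$ is monotone. Its iterates starting from $0$ therefore increase
and reach a fixed point $X$ within $N^3$ steps. For this $X$,
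\[
 \nu+\mu\star V+V\star V
 =(\nu+\Lambda\,\nu*X+V\star V)+\mu\star X+\frac{\Lambda\norm X_1}{a^2}
 \le\frac V\Lambda+\frac{3\Lambda^2\delta}{a^2}.
\]
Add the reflected inequality and put $W=\max(V,V^-)$. This yields
\begin{equation}
 \nu+\mu\star V+V\star\mu+V\star V\le\frac{2W}\Lambda+\frac1{\Lambda^2a^2}.
 \label{eq:majorant}
\end{equation}

\emph{Step 3: the weights.} Let $\Theta=48/(\eps a^2)\le1/a$. Call $k\ne0$
\emph{heavy} if $k\in S\cup(-S)$ or $W(k)>\Theta$, and \emph{light} otherwise.
From each heavy set $\{k,-k\}$ choose one representative. Take the element of
$S$ if there is one, and otherwise an element at which $V=W$. Let $w=1/a$ on
$S$, let $w=\min(V,1/a)$ at the other representatives, and let $w=0$ elsewhere.
Then $0\le w-\mu\le\min(V,1/a)$.

The even function $R=w\star w-a^{-2}$ is bounded by the right side of
\eqref{eq:majorant}. By \eqref{eq:basic} it also satisfies
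$R(k)\le(\sqrt{2\delta}+3\norm V_1)/a\le3/(\Lambda a)$ for $k\ne0$. So
$R(k)\le3\Theta/\Lambda$ at light $k$, and $R(k)\le3w(k)/\Lambda$ at
representatives. Since $48L=\eps^3\Lambda$, we obtain
\begin{equation}
 \begin{aligned}
 &LR(k)\le3\eps^2/a^2&&\text{for light }k,\\
 &LR(k)\le\eps w(k)/16,\qquad \eps w(k)\ge48/a^2&&\text{for representatives }k.
 \end{aligned}
 \label{eq:light-heavy}
\end{equation}

\emph{Step 4: the window.} Let $f(x)=\sigma_x\sqrt{w(x)}$, with an additional
factor $e^{\pi i/4}$ at $x=N/2$ if $N$ is even. Put $g=\sqrt\eps\,e_0+f$. For
$k\ne0$,
\begin{equation}
 A_g(k,\chi)=\sqrt\eps\bigl(f(-k)+\chi(k)\overline{f(k)}\bigr)+A_f(k,\chi).
 \label{eq:spike}
\end{equation}
In $A_f(k,\chi)$ single out one term with $x,x-k\in S$. It has modulus $1/a$,
and the squared moduli of the other terms add up to $R(k)$. By
Lemma~\ref{lem:signs} we may choose the signs so that the sum of the other terms
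has modulus at most $\sqrt{LR(k)}$, for all $k\ne0$ and all $\chi$.

If $k$ is light, the first term of \eqref{eq:spike} vanishes, and
$|A_g(k,\chi)|\ge(1-2\eps)/a$. If $k$ is heavy with representative $k'$, that
term has modulus $\sqrt{\eps w(k')}$, or $\sqrt{2\eps w(k')}$ when $k=N/2$. Then
\eqref{eq:light-heavy} gives
\[
 |A_g(k,\chi)|\ge\tfrac34\sqrt{\eps w(k')}-1/a\ge1/a.
\]
For $k=0$ and $\chi\ne1$, \eqref{eq:basic} gives
$|A_g(0,\chi)|\ge\eps-\sqrt\delta-\norm V_1\ge1/a$. Finally
$\norm g_2^2\le1+2\eps$, so
\[
 \sqrt N\alpha(g)\ge\sqrt{1-\delta}\,\frac{1-2\eps}{1+2\eps}\ge1-5\eps.\qedhere
\]
\end{proof}

Cyclic difference bases of size $(1+o(1))\sqrt N$ were constructed in
\cite{Diff}, also by exploiting carries between digits. We claim no novelty for
the next lemma. A proof is included because we need both the rate and the
running time.

\begin{lemma}[Nearly perfect difference bases]
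\label{lem:basis}
Let $N$ be large and $T=\lfloor\frac15\sqrt{\log_2N}\rfloor$. One can compute
in polynomial time a difference basis of $\Z_N$ of size
$(1+O(2^{-T/2}))\sqrt N$.
\end{lemma}

\begin{proof}
For a prime $q$ and $m=q^2+q+1$, Singer's construction \cite{Sin} gives a set
$D$ of $q+1$ integers in $[0,m)$ whose differences represent each nonzero
residue modulo $m$ once. Every integer is then uniquely of the form
$s=e+m\Phi(s)$ with $e\in D-D$. We have $\Phi(s+m)=\Phi(s)+1$, and
$\Phi\in\{0,1\}$ on $[0,m]$. Call $s$ a \emph{jump} of a function if its values
at $s$ and $s+1$ differ.

If $D$ is translated at random modulo $m$, then $\Phi(s)=1$ with probability
$s/m$ for $0\le s\le m$. So the expected number of jumps in $[0,m)$ is at most
\[
 \sum_{s=0}^{m-1}\frac{\min(2s+1,\,2m-2s-1)}m=\frac{m^2+1}{2m}.
\]
As $m$ is odd, we may fix a translate with $J<m/2$ jumps. A point
$s\in[um,(u+1)m)$ is a jump of the iterate $\Phi^T$ exactly when $s$ is a jump
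of $\Phi$ and $u$ is a jump of $\Phi^{T-1}$. Hence $\Phi^T$ has
$J^T\le2^{-T}P$ jumps in $[0,P)$, where $P=m^T$.

Take $2^T<q\le2^{T+1}$, so that $P\le N^{1/8}$. For large $x$, the interval
$[x-x^{2/3},x]$ contains a prime \cite{Ing}. Hence there is a prime $q_0$ for
which $m_0=q_0^2+q_0+1$ satisfies $m_0P\le N\le m_0(P+1)$. Let $D_0,\Phi_0$ be a
Singer set and its map for $q_0$. Put
\[
 S_0=D_0+m_0(D+mD+\dots+m^{T-1}D),\qquad F=\Phi^T\circ\Phi_0,\qquad M=m_0P.
\]
Then $|S_0|^2\le M(1+1/q_0)(1+1/q)^T\le(1+O(T2^{-T}))N$. Also
$F(s+M)=F(s)+1$, $F\in\{0,1\}$ on $[0,M]$, and $F(s)=0$ implies $s\in S_0-S_0$.

Let $k\in[um_0,(u+1)m_0)$, where $1\le u<P$ and neither $u-1$ nor $u$ is a jump
of $\Phi^T$. The map $\Phi_0$ sends both $k$ and $k-N+M$ into $\{u-1,u,u+1\}$.
Hence $F(k)=F(k-N+M)=F(k-N)+1$, and one of $k$, $k-N$ lies in $S_0-S_0$.

The remaining residues lie in at most $2J^T+2=O(2^{-T}P)$ intervals of length
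$m_0$. Let $h=\lceil2^{-T/2}\sqrt N\rceil\le m_0$. Adjoin to $S_0$ the set
$\{0,-1,\dots,1-h\}$ and, in each of these intervals, the progression of step $h$
starting at its left end. This covers the remaining residues with $O(h)$ new
points.
\end{proof}

\begin{corollary}[Cyclic groups]
\label{cor:cyclic}
There is $c_0>0$ such that one can compute in polynomial time a window on
$\Z_N$ with $\sqrt N\alpha(g)\ge1-O(e^{-c_0\sqrt{\log N}})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:transfer} with $\delta=O(2^{-T/2})$.
\end{proof}

\subsection{Full spark and tensor factorization}

Li \cite[Theorem~2.1]{Li} imposes full spark by a small perturbation of high
algebraic degree. The following variant stays within $\Z[i]$ and has polynomial
bit length. It uses the theorem of Malikiosis \cite[Corollary~5.2]{Mal15} that
$(t^{j^2})_{0\le j<N}$ is a full-spark window for transcendental $t$.

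\begin{proposition}[Integral full-spark regularization]
\label{prop:spark}
Let $0\ne b\in\Z[i]^N$, $B=\max_j|b(j)|$ and $t=(2NB)^{3N^2}$. The window
$g(j)=t^{N^3}b(j)+t^{j^2}$, $0\le j<N$, is full spark on $\Z_N$, and
$\alpha(g)\ge\alpha(b)-5N^{-4}$.
\end{proposition}

\begin{proof}
Regard an $N\times N$ Gabor determinant of $g$ as a polynomial in $t$. Modulo
$t^{N^3}$ it equals the corresponding determinant of $(t^{j^2})_j$, which is
nonzero and has degree less than $N^3$. So the polynomial is nonzero. Its
coefficients are algebraic integers of degree at most $2N$, and all their
conjugates have modulus at most $N!(B+1)^N\le\Gamma:=(2NB)^N$. Taking the norm
shows that the leading coefficient has modulus at least $\Gamma^{1-2N}$. By
Cauchy's bound, all roots have modulus at most $1+\Gamma^{2N}$, which is less than
the chosen $t$. The last claim follows from Proposition~\ref{prop:interface}(3).
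\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $1-\sqrt N\alpha(g)$ the \emph{loss} of $g$. By
Proposition~\ref{prop:interface}(2), it is subadditive under tensor products.
Put $y=e^{(c_0/2)\sqrt{\log d}}$.

If $n\le y$, take the $n$th tensor power of the window of
Corollary~\ref{cor:cyclic} on $\Z_d$. Its loss is $O(n/y^2)$, which is both
$O(1/y)$ and $O(1/n)$.

If $n>y$, factor $\Z_d^n$ as the product of the groups $\Z_{p^e}^n$ with
$p^e\,\|\,d$. Use Theorem~\ref{thm:qubit} for $p^e=2$ and
Theorem~\ref{thm:qudit} for the other factors. Since
$\sum p^e\le d\le\exp(4c_0^{-2}\log^2n)$, the loss is
\[
 O\Bigl(\frac{\log(2n)}{\sqrt n}+d\,2^{-n/16}\Bigr)
 =O\Bigl(\frac{\log(2n)}{\sqrt n}\Bigr)=O(y^{-1/3}).
\]
In both cases the required bound holds with $c=c_0/6$.

For $d=2$ and large $n$ the window is already integral, and (1) is
Theorem~\ref{thm:qubit}. Otherwise scale the window to norm $N^4$ and round it to
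$\Z[i]$. If $n=1$, then apply Proposition~\ref{prop:spark}. These steps add
$O(N^{-3})$ to the loss.

There remain finitely many pairs $(d,n)$ for which a construction is not
available or the loss exceeds $1/2$. For them use a tensor power of the
positive-margin window of \cite[Theorem~3.1]{Li}, rounded finely enough and, for
$n=1$, regularized with $t$ large enough to keep the margin positive. Enlarging
$C$ completes the proof.
\end{proof}

\section{Stability and tomography consequences}
\label{sec:consequences}

\subsection{Arbitrary finite abelian groups}

By grouping equal invariant factors, every $G$ can be written as
$\prod_t\Z_{d_t}^{n_t}$ with distinct $d_1\mid d_2\mid\cdots$ and $d_1\ge2$.

\begin{corollary}[Uniform stability on every group]
\label{cor:all}
There is an absolute constant $c_1>0$ such that every finite abelian group has
a window with $\alpha(g)\ge c_1N^{-1/2}$. One may replace $c_1$ by $1-o(1)$ as
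$\min_td_t^{n_t}\to\infty$.
\end{corollary}

\begin{proof}
Tensor the windows of Theorem~\ref{thm:main}. Since $d_t\ge2^t$, their losses are
dominated by the summable sequence $Ce^{-c\sqrt{t\log2}}$. Only finitely many
pairs $(d,n)$ have $\eps_{d,n}>1/2$. Each occurs at most once and has positive
margin. So the product of the normalized margins is bounded below. The second
claim follows by dominated convergence.
\end{proof}

\subsection{Lifted stability and tomography}

\begin{corollary}[Asymptotic SIC performance]
\label{cor:performance}
Let $g$ be the normalized window of Theorem~\ref{thm:main}, and suppose
$\eps=\eps_{d,n}<1$.
\begin{enumerate}
\item $\norm{\mathcal Q_g(X)}_2\ge(1-\eps)\norm X_{\mathrm{HS}}$ for every matrix
$X$. No family of $N^2$ unit vectors, Gabor or not, has a constant larger than
$\sqrt{N/(N+1)}$.
\item The system is equiangular in the mean:
$N^{-2}\sum_{k,\chi}\bigl|N|A_g(k,\chi)|^2-1\bigr|\le4\eps$.
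\item Measure $m$ copies of any state $\rho$ with the effects $\Pi_{k,\chi}/N$.
The linear-inversion estimator satisfies
\[
 \mathbb E\norm{\widehat\rho-\rho}_{\mathrm{HS}}^2\le\frac{N^2}{(1-\eps)^2m}.
\]
\end{enumerate}
\end{corollary}

For comparison, a SIC has mean squared error $(N^2+N-1-\tr\rho^2)/m$ \cite{Sco}.

\begin{proof}
The first bound is Proposition~\ref{prop:interface}(1). For any $N^2$ unit
vectors, the squared singular values of the lifted map add up to $N^2$. Testing on
the identity shows that the largest is at least $N$. So the smallest is at most
$(N^2-N)/(N^2-1)$.

The numbers $N|A_g|^2-1$ add up to zero by Moyal's identity, and each is at least
$-2\eps$. This proves (2).

For (3), an outcome $u$ gives the unbiased estimate $N\mathcal Q_g^{-1}e_u$.
Expanding $e_u$ in characters shows that its squared norm is
$\sum_{k,\chi}(N|A_g(k,\chi)|^2)^{-1}\le N^2(1-\eps)^{-2}$. Now average over the
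$m$ independent outcomes.
\end{proof}

\begin{remark}[Scope]
The pointwise estimates are one-sided. A small proportion of the coefficients
may be much larger than $N^{-1/2}$, so we do not obtain the two-sided flatness
proved in \cite{ZW} for characteristic at least five. The estimates are also
asymptotic, and the qubit construction needs very large $n$. For mixed groups
with a bounded block, such as $\Z_6\times\Z_2^n$, Corollary~\ref{cor:all} gives
the optimal order but leaves the sharp constant open.
\end{remark}

\end{document}
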